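# A Short Proof of Optimality for Covariance Matching under an Eigenvalue Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**—The DACoM model of Li and Zhang minimizes $\|P^TAP\|_F^2+\mathrm{tr}(P^TBP)$ over matrices $P$ with orthonormal columns, where $A$ and $B$ are symmetric. Their main theorem says that a solution of the associated nonlinear eigenvalue problem is a local minimizer if its eigenvalue gap is at least $2\|A\|_2^2$. We prove this by adding a constant to the objective. The constant makes the objective convex in $PP^T$ and closes the gap without reordering the eigenvalues, so only two sign checks remain. The proof gives global optimality once the gap reaches a threshold $\kappa\le\|A\|_2^2$, which is best possible for every indefinite $A$ when $B$ may vary. We also reprove the convergence theorem for the eigen-updating algorithm. For $A\ne0$, its gap hypothesis alone makes the limit a global minimizer.

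**Index Terms**—Covariance matching, nonlinear eigenvalue problem, global optimality, level shifting

## 1 Introduction

Covariance matching adapts a source domain to a target domain by projecting both into a space where their second moments nearly agree. The DACoM model of Li and Zhang [1] leads to a nonconvex quartic problem with an orthogonality constraint. In practice one solves its KKT conditions, which form a nonlinear eigenvalue problem. The basic question is when a solution of these conditions minimizes the objective.

The main theorem of [1], Theorem 4.1 there, gives local optimality when the eigenvalue gap $\delta$ at the solution is at least $2\|A\|_2^2$. Its companion, Theorem 5.1, gives convergence of an iterative solver under a gap condition on the iterates. Recent work on quadratic optimization over projectors [2] implies global optimality for $\delta>\|A\|_2^2$, by either a growth lemma or a semidefinite certificate.

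In this work, we prove the main theorem without these tools. The argument has three steps.

1. We add $\delta\|PP^T\|_F^2$ to the objective. This term is constant on the feasible set.
2. The objective becomes a linear function of $PP^T$ plus a weighted sum of its squared entries. The gap hypothesis makes the weights nonnegative, so the objective lies above its tangent.
3. The added term raises the lowest eigenvalues just as far as the next one. They are still the lowest, so the KKT point minimizes the tangent.

Section 2 compares this argument with earlier ones, and Section 3 sets up the problem. Section 4 states the optimality theorem and its sharpness. Section 5 treats the algorithm, and Section 6 concludes. Complete proofs are in Appendix A, and they use no result of [1].

## 2 Related Work

We discuss three approaches to optimality, followed by the classical ideas that we borrow. The proofs of [1] are in an online supplement that we have not seen, so our comparison is with the arguments below.

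*The growth lemma* gives the shortest earlier route that we know. Suppose $Y_*$ projects onto the lowest $d$ eigenvectors of a symmetric matrix $M$ with gap $\delta$. Then every orthogonal projector $Y$ of rank $d$ satisfies

$$\mathrm{tr}\big(M(Y-Y_*)\big)\ge\tfrac{\delta}{2}\|Y-Y_*\|_F^2. \tag{1}$$

This is the curvature lemma of Vu and Lei [3, Lemma 4.2]. Tang, Khoo, Lai and Lim [2, Lemma 4.1 and proof of Theorem 4.3] combine it with a Taylor expansion and a norm bound on the remainder. For DACoM, those steps give global optimality when $\delta\ge\|A\|_2^2$. Our proof keeps the expansion but needs neither (1) nor the norm bound. It uses only the fact that the lowest eigenvectors minimize a trace, and it yields (1) as the case $A=0$. Since that route is already short, the saving is one of steps rather than depth.

*The semidefinite certificate* of [2, Lemma 4.2] constructs a matrix multiplier for the constraint $Y^2=Y$ and verifies optimality in a lifted problem. For DACoM, it gives a unique optimal projector when $\delta>\|A\|_2^2$. We therefore do not claim the passage from local to global optimality as new. Both arguments of [2] would also reach our threshold $\kappa$ if the norm of the Hessian were replaced by a one-sided eigenvalue bound.

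*Commutator convexification* is used by Ayral, Cancès, Faulstich, Lin and Negre [4, Lemma 3 and Theorem 4] for $\mathrm{tr}(BY)-\frac12\mathrm{tr}(AYAY)$ with $A\succeq0$. They pass to a convex function that agrees with the objective on projectors, and then study its gradient. We follow the same plan. Their modification involves $\|AY-YA\|_F^2$ and gives a gap condition on a different matrix. Ours is a scalar shift, whose effect on the spectrum can be read off directly.

*Shifting* is an old device. Hammer and Rubin [5] convexify a 0–1 quadratic program by adding a term that vanishes on the feasible set. Level shifting in Hartree–Fock computations [6], [7] subtracts a multiple of the current projector to widen the gap. We shift in the opposite direction, until the gap closes.

*Subspace perturbation* is the usual tool for proving convergence of eigenvector iterations; see Cai, Zhang, Bai and Li [8]. The contraction step in our proof of Theorem 5.1 is the Davis–Kahan argument [9], written for one pair of singular vectors. We claim no novelty for that step.

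## 3 Shifting Method

### 3.1 Problem Statement

Let $A$ and $B$ be real symmetric matrices of order $p$, and let $1\le d<p$. We consider

$$\min_{P\in\mathbb R^{p\times d},\ P^TP=I_d} f(P),\qquad f(P)=\|P^TAP\|_F^2+\mathrm{tr}(P^TBP). \tag{2}$$

Since $f(PG)=f(P)$ for every orthogonal $G$ of order $d$, uniqueness and convergence are understood up to such a factor.

Let $\alpha_1,\dots,\alpha_p$ be the eigenvalues of $A$, and put

$$\kappa=-\min_{i,j}\alpha_i\alpha_j\ \le\ \|A\|_2^2 .$$

In DACoM, $A=\mathrm{diag}(C_s,-C_t)$, where $C_s$ and $C_t$ are the source and target covariance matrices. Hence $\kappa=\|C_s\|_2\|C_t\|_2$. This $A$ is indefinite when both covariances are nonzero, although it is called positive semidefinite in [1, Section 3.4]. We assume no definiteness of $A$ or $B$.

### 3.2 Motivation

Write $Y=PP^T=(y_{ij})$ in an orthonormal eigenbasis of $A$. The quartic term of $f$ is then $\sum_{i,j}\alpha_i\alpha_jy_{ij}^2$, so the only obstacle to convexity in $Y$ is that some weights $\alpha_i\alpha_j$ are negative. But $\sum_{i,j}y_{ij}^2=d$ on the feasible set, so we may raise all the weights by the same amount.

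Doing so narrows the eigenvalue gap of the gradient. The gap is thus a budget that can be spent on convexity, and we spend all of it.

## 4 Optimality

### 4.1 KKT Conditions

Let $\lambda_1(\cdot)\le\dots\le\lambda_p(\cdot)$ denote the eigenvalues of a symmetric matrix, and let

$$M(P)=APP^TA+\tfrac12B.$$

As in [1], we say that $P_*$ satisfies the KKT conditions if

$$M(P_*)P_*=P_*\,\mathrm{diag}\big(\lambda_1(M(P_*)),\dots,\lambda_d(M(P_*))\big),\qquad P_*^TP_*=I_d. \tag{3}$$

Its gap is $\delta=\lambda_{d+1}(M(P_*))-\lambda_d(M(P_*))$.

**Theorem 4.1.** *If $P_*$ satisfies (3) with gap $\delta$, then every feasible $P$ satisfies*

$$f(P)-f(P_*)\ge(\delta-\kappa)\,\|PP^T-P_*P_*^T\|_F^2. \tag{4}$$

*Hence $P_*$ is a global minimizer of (2) if $\delta\ge\kappa$, and in particular if $\delta\ge2\|A\|_2^2$. If $\delta>\kappa$, it is the only one up to an orthogonal factor.*

The proof is in Appendix A.1. A global minimizer is a local one, so this contains [1, Theorem 4.1], including its boundary case. If $A$ is semidefinite, then $\kappa\le0$ and every solution of (3) is a global minimizer.

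### 4.2 Sharpness

The threshold cannot be lowered, even for local optimality.

**Theorem 4.2.** *Let $A$ be indefinite, $1\le d<p$ and $0\le\delta<\kappa$. There are a positive definite $B$ and a solution $P_*$ of (3) with gap $\delta$ such that $P_*$ is not a local minimizer of (2).*

The example is in Appendix A.2. It concerns problem (2) with $B$ free, and we do not claim that this $B$ arises from a data set.

## 5 Algorithm

### 5.1 Eigen-Updating Algorithm

The algorithm of [1] starts from a feasible $P_0$. At step $k$ it forms $M_k=M(P_k)$, with eigenvalues $\lambda_1^{(k)}\le\dots\le\lambda_p^{(k)}$, and chooses a feasible $P_{k+1}$ such that

$$M_kP_{k+1}=P_{k+1}\,\mathrm{diag}\big(\lambda_1^{(k)},\dots,\lambda_d^{(k)}\big). \tag{5}$$

### 5.2 Convergence Analysis

Following [1], we measure the separation between consecutive spectra by

$$\delta_k=\min_{i\le d<j}\big|\lambda_i^{(k-1)}-\lambda_j^{(k)}\big|.$$

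**Theorem 5.1.** *Let $A\ne0$, $a>1$ and $k_0\ge1$. If $\delta_k\ge a\|A\|_2^2$ for all $k\ge k_0$, then $\{P_k\}$ converges, up to orthogonal factors, to a solution $P_*$ of (3), and*

$$\|P_kP_k^T-P_*P_*^T\|_2\le\frac{a^{k_0-k}}{a-1}\qquad(k\ge k_0).$$

*The gap of $P_*$ is at least $a\|A\|_2^2$. Consequently, $P_*$ is the unique global minimizer of (2) up to an orthogonal factor.*

The proof is in Appendix A.3. In [1], optimality of the limit requires the further assumption that its gap is at least $2\|A\|_2^2$. Theorem 4.1 makes that assumption unnecessary.

If $A=0$, the hypothesis on $\delta_k$ is empty and $M_k=B/2$ for all $k$. Every $P_k$ with $k\ge1$ then solves (3) and is a global minimizer. The sequence is constant from $P_1$ on if the eigensolver always returns the same output for the same input. Some such convention is needed when $\lambda_d(B)=\lambda_{d+1}(B)$.

## 6 Conclusion

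Adding one constant reduces the optimality theorem for DACoM to the tangent inequality for a convex quadratic. It gives global optimality whenever the gap at a KKT point is at least $\|C_s\|_2\|C_t\|_2$. For $A\neq0$, it also identifies the limit of the algorithm as a global minimizer under the original convergence hypothesis.

We have not used the separate moment comparison in [1, Theorem 6.2], which fails as stated. For $0<\varepsilon\le1$, the uniform distributions on $[0,\varepsilon]$ and $[-\varepsilon,0]$ have corresponding moments within $\varepsilon$ of each other, yet they are mutually singular.

## Appendix A

### A.1 Proof of Theorem 4.1

Use an orthonormal basis in which $A=\mathrm{diag}(\alpha_1,\dots,\alpha_p)$, and write $Y=PP^T=(y_{ij})$ and $Y_*=P_*P_*^T=(y^*_{ij})$. Since $\|P^TAP\|_F^2=\mathrm{tr}(AYAY)$ and $\sum_{i,j}y_{ij}^2=d$,

$$f(P)+\delta d=\sum_{i,j}(\alpha_i\alpha_j+\delta)\,y_{ij}^2+\mathrm{tr}(BY).$$

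The right side is quadratic in $Y$. Its gradient at $Y_*$ is $2N$, where $N=M(P_*)+\delta Y_*$. Therefore

$$f(P)-f(P_*)=\sum_{i,j}(\alpha_i\alpha_j+\delta)(y_{ij}-y^*_{ij})^2+2\,\mathrm{tr}\big(N(Y-Y_*)\big). \tag{6}$$

Each weight is at least $\delta-\kappa$. By (3), adding $\delta Y_*$ to $M(P_*)$ raises $\lambda_1,\dots,\lambda_d$ by $\delta$ and leaves the other eigenvalues fixed. As $\lambda_d+\delta=\lambda_{d+1}$, the columns of $P_*$ are still eigenvectors for the $d$ smallest eigenvalues of $N$. They therefore minimize $\mathrm{tr}(P^TNP)$, so the last term of (6) is nonnegative. This proves (4). The remaining claims follow, because $PP^T=P_*P_*^T$ means $P=P_*G$ with $G=P_*^TP$ orthogonal. ∎

The trace minimization just used is Ky Fan's principle [10], on which step (5) of the algorithm already rests. For completeness, extend the columns of $P_*$ to an orthonormal eigenbasis $u_1,\dots,u_p$ of $N$, with eigenvalues $\nu_1\le\dots\le\nu_p$. Since $\mathrm{tr}(Y-Y_*)=0$,

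$$\mathrm{tr}\big(N(Y-Y_*)\big)=\sum_i(\nu_i-\nu_d)\,u_i^T(Y-Y_*)u_i .$$

As $0\le u_i^TYu_i\le1$, both factors are nonpositive for $i\le d$ and nonnegative for $i>d$.

### A.2 Proof of Theorem 4.2

Take $A$ diagonal, with largest eigenvalue $\alpha_1>0$ and smallest eigenvalue $\alpha_p<0$, so that $\kappa=-\alpha_1\alpha_p$. Put

$$P_*=[e_1,\dots,e_d],\qquad B=2\,(bI-\delta Y_*-AY_*A),$$

where $Y_*=P_*P_*^T$ and $b>\delta+\|A\|_2^2$. Then $B$ is positive definite and $M(P_*)=bI-\delta Y_*$, so (3) holds with gap $\delta$. Here $N=bI$, and the last term of (6) vanishes.

Obtain $P$ by replacing the first column of $P_*$ with $\sqrt{1-t}\,e_1+\sqrt t\,e_p$, where $0<t<1$. The nonzero entries of $Y-Y_*$ are $-t$ and $t$ at $(1,1)$ and $(p,p)$, and $\sqrt{t(1-t)}$ at $(1,p)$ and $(p,1)$. Thus (6) gives

$$f(P)-f(P_*)=2(\delta-\kappa)\,t+(\alpha_1-\alpha_p)^2t^2,$$

which is negative for all small $t>0$. ∎

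### A.3 Proof of Theorem 5.1

We use two textbook facts [11].

- Symmetric matrices $S$ and $T$ satisfy Weyl's inequality $|\lambda_i(S)-\lambda_i(T)|\le\|S-T\|_2$.
- Orthogonal projectors $Y$ and $Z$ of equal rank satisfy $\|Z-Y\|_2=\|(I-Z)Y\|_2\le1$.

Put $c=\|A\|_2^2>0$ and

$$Y_k=P_kP_k^T,\qquad s_k=\|Y_k-Y_{k-1}\|_2,\qquad \eta_k=\lambda_{d+1}^{(k)}-\lambda_d^{(k-1)}.$$

Let $k\ge k_0$. Since $M_k-M_{k-1}=A(Y_k-Y_{k-1})A$, we have $\|M_k-M_{k-1}\|_2\le cs_k\le c$. Weyl's inequality gives $\eta_k\ge-c>-ac$, while the hypothesis gives $|\eta_k|\ge ac$. Hence $\eta_k\ge ac$.

Suppose $s_{k+1}>0$, and let $u$ and $v$ be unit right and left singular vectors of $(I-Y_{k+1})Y_k$ for its largest singular value $s_{k+1}$. Then $u\in\mathrm{range}\,Y_k$, $v\in\ker Y_{k+1}$, and

$$(I-Y_{k+1})u=s_{k+1}v,\qquad Y_kv=s_{k+1}u.$$

By (5), $M_k$ preserves $\ker Y_{k+1}$ and has eigenvalues at least $\lambda_{d+1}^{(k)}$ there. Likewise, $M_{k-1}$ preserves $\mathrm{range}\,Y_k$ and has eigenvalues at most $\lambda_d^{(k-1)}$ there. It follows that

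$$cs_k\ge v^T(M_k-M_{k-1})u=s_{k+1}\big(v^TM_kv-u^TM_{k-1}u\big)\ge s_{k+1}\eta_k\ge ac\,s_{k+1}.$$

So $s_{k+1}\le s_k/a$, which also holds if $s_{k+1}=0$. Thus $s_k\le a^{k_0-k}$, and summing the geometric series shows that $Y_k$ converges to a limit $Y_*$ at the stated rate.

By compactness, $\{P_k\}$ has an accumulation point $P_*$. Every accumulation point $P$ satisfies $PP^T=Y_*$, so it equals $P_*$ up to an orthogonal factor. Moreover $M_k\to M(P_*)$, and the eigenvalues converge by Weyl's inequality. Passing to the limit in (5) along a subsequence with $P_{k+1}\to P_*$ gives (3). The gap of $P_*$ is $\lim_k\eta_k\ge ac>\kappa$, so Theorem 4.1 completes the proof. ∎
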